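\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{asu}{Assumption}
\newtheorem{pro}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newdefinition{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\I}{\mathbb{I}_p}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newenvironment{prf}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{The cost of leverage in testing a high-dimensional spot volatility matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
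\begin{abstract}
Identity and sphericity tests from random matrix theory have recently been extended to the spot volatility matrix, with no restriction on the dependence between prices and volatility, namely the leverage effect. We ask what this generality costs, and find the minimax separation rates for $p$ assets, $n$ observations and every smoothness index $\gamma\in(0,1]$. For $\gamma=1/2$, the smallest detectable root mean square deviation of the spot eigenvalues is of order $n^{-1/4}$ without leverage, whatever the dimension. With leverage it is of order $\min\{(p/n)^{1/4},n^{-1/5}\}$, and it is attained by a U-statistic that pairs only nearby returns. Leverage also breaks the symmetry between past and future. If only the size of a test has to be robust to leverage, then the returns after the testing time still give the rate above, while the returns before it give $\min\{p^{1/12}n^{-1/4},n^{-1/5}\}$. The upper and lower bounds match without logarithmic factors, and $p$ may grow like any power of $n$.
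\end{abstract}
\end{frontmatter}

\section{Introduction}

Testing whether a large covariance matrix is equal or proportional to the identity is a basic application of random matrix theory; see \cite{LW2002}, \cite{BJYZ2009} and \cite{CZZ2010}. For independent Gaussian samples, the limits of such tests are well understood. \cite{CM2013} showed that $k$ observations detect a root mean square deviation of the eigenvalues of order $k^{-1/2}$ in any dimension $p$, and that this is optimal when $p/k$ is bounded. \cite{HPT2026} obtained the local power envelope against dense alternatives. In the same normalization the sample covariance matrix has error $(p/k)^{1/2}$, so testing is much easier than estimation.

For high-frequency data, the covariance matrix moves over time and may respond to past returns. The second feature is called the leverage effect. \cite{ZL2011} studied the spectrum of realized volatility matrices when the volatility depends on only $o(p)$ of the driving Brownian motions, and \cite{YZC2021} built tests from the self-normalized version of these matrices. In fixed dimension, \cite{DTW2022} tested the eigenvalue structure of the spot volatility matrix. Separation rates are known for testing its rank \citep{RW2023,S2026} and for testing constancy of a scalar volatility \citep{BR2026}. The work closest to ours is \cite{LLLZ2025}. They used $k\asymp p$ returns following a time $t$ to construct identity and sphericity tests for the spot volatility matrix $c_t$, and they allowed arbitrary leverage. Their argument is that $c_t$ is independent of the later Brownian increments, and that the window is short enough for the volatility to be frozen at $c_t$.

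In this paper, we ask whether leverage remains harmless once a test has to be as powerful as possible, and whether the future is the right side of $t$ to look at. Both answers are negative in high dimension. For the smoothness $\gamma=1/2$ of a Brownian semimartingale, Theorems \ref{thm:rate} and \ref{thm:arrow} give the following optimal rates, for the identity and sphericity tests alike.
\begin{center}
\begin{tabular}{lll}
\toprule
Leverage allowed under & Returns used & Separation rate\\
\midrule
neither hypothesis & all & $n^{-1/4}$\\
both, or the alternative only & all & $\min\{p^{1/4}n^{-1/4},\,n^{-1/5}\}$\\
the null only & after $t$ & $\min\{p^{1/4}n^{-1/4},\,n^{-1/5}\}$\\
the null only & before $t$, or all & $\min\{p^{1/12}n^{-1/4},\,n^{-1/5}\}$\\
\bottomrule
\end{tabular}
\end{center}
The first line is a benchmark, and is what one would expect from \cite{CM2013}. To our knowledge the other three are new. In fixed dimension all four coincide.

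The reason for the loss is that a volatility with leverage can use the data as a statistician would. It can forecast a hidden non-spherical matrix from past returns and divide itself by the forecast, which cancels the evidence against the null. It can also be spherical at time $t$ and otherwise follow the forecast, which creates false evidence. Smoothness in time forces both reactions to be delayed, and an optimal test uses the pairs of returns on which they cannot act.

Several ingredients are borrowed. The kernel of our statistic comes from \cite{CZZ2010} and \cite{CM2013}. Lower bounds by mixtures are classical \citep{IS2003}, and a Gaussian orthogonal ensemble prior on the precision matrix appears in \cite{HPT2026}. For rough volatility we use a standardized form of the conjugate Wishart model of \cite{U1997} and \cite{WC2014}. A gap between adaptive and non-adaptive perturbations was found in a different problem, mean testing with outliers, by \cite{CHLLN2023}.

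Section \ref{sec:setup} describes the model and the testing problems. Section \ref{sec:asy} analyzes the test statistic and constructs volatility processes that hide their spectrum. Section \ref{sec:app} derives the separation rates, and Section \ref{sec:conc} concludes.

\textbf{Notations:} For a matrix $A$, the spectral, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_1$. Symmetric $p\times p$ matrices form a Euclidean space with $\langle A,A'\rangle=\tr(AA')$, and $\I$ is the identity matrix. The Euclidean norm of a vector is $|x|$. We write $\cN$ for a normal law, $\mathcal W(\nu,\Sigma)$ for a Wishart law, and $\KL$ and $\TV$ for the Kullback--Leibler divergence and the total variation distance. The constant $C$ depends only on the parameters $\gamma$ and $K$ below and may change between occurrences. The relation $Z=O_p(v)$, where $v$ may be random, means that $Z/v$ is tight uniformly over the models considered. All statements are for $n$ large enough.

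\section{Setup and assumptions}\label{sec:setup}

On a filtered probability space $(\Omega,\cF,(\cF_s)_{0\le s\le1},\PP)$, the log-prices of $p$ assets follow
\begin{equation}\label{model}
X_s=X_0+\int_0^s b_u\,du+\int_0^s\sigma_u\,dB_u,\qquad c_s=\sigma_s\sigma_s^{\T},
\end{equation}
where $B$ is a $q$-dimensional $(\cF_s)$-Brownian motion and $b,\sigma$ are progressively measurable. The data are the scaled returns $x_j=\sqrt n\,(X_{j/n}-X_{(j-1)/n})$, $1\le j\le n$. We fix $\gamma\in(0,1]$ and $K\ge2$, and let $p=p_n$ be any sequence with $2\le p\le n^K$.

\begin{asu}\label{asu}
The process $c$ is continuous with eigenvalues in $[1/K,K]$, the drift satisfies $|b_s|\le K$, and
\begin{equation}\label{holder}
\E\|c_s-c_u\|^2\le K^2|s-u|^{2\gamma},\qquad s,u\in[0,1].
\end{equation}
\end{asu}

Let $\cA$ be the class of all models satisfying Assumption \ref{asu}. Let $\cE\subset\cA$ be the class without leverage, in which the whole path of $\sigma$ is $\cF_0$-measurable and hence independent of $B$.

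\begin{rmk}
Smoothness is measured in the spectral norm, as in \cite{RW2023}, and the bound on $b$ says that the maximal Sharpe ratio is bounded. These conditions are stronger than entrywise bounds. The models in our lower bounds have $b=0$ and $\sigma=c^{1/2}$, so they also satisfy the entrywise Assumption 1 of \cite{LLLZ2025}.
\end{rmk}

Fix $t\in[0,1]$ and put $j_0=\lfloor nt\rfloor$. Let $\Pi A=A$ for the identity test and $\Pi A=A-p^{-1}\tr(A)\I$ for the sphericity test. Everything below holds for both choices. We consider
\[
H_0:\rho_t=0\qquad\text{against}\qquad H_1:\rho_t\ge\varepsilon_n,\qquad\text{where}\quad\rho_s=p^{-1/2}\|\Pi(c_s-\I)\|_F.
\]
Thus $\rho_t$ is the root mean square deviation of the spot eigenvalues from one, or from their mean. As usual for high-frequency data, the hypotheses are events. For classes $\mathcal M_0,\mathcal M_1$, the risk of a test $\psi=\psi(x_1,\dots,x_n)\in\{0,1\}$ is
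\[
\sup_{\mathcal M_0}\PP(\psi=1,\ \rho_t=0)+\sup_{\mathcal M_1}\PP(\psi=0,\ \rho_t\ge\varepsilon_n).
\]
We call $r_n$ the \emph{separation rate} for $(\mathcal M_0,\mathcal M_1)$ if the infimum of the risk over tests tends to $0$ whenever $\varepsilon_n/r_n\to\infty$, and to $1$ whenever $\varepsilon_n/r_n\to0$.

All our rates are indexed by an effective dimension $\kappa$, always taken in $[1,\min(p,\sqrt n)]$. Define
\begin{equation}\label{scales}
r=r(\kappa)=(\kappa/n)^{\gamma/(2\gamma+1)},\quad k_0=\frac{\kappa}{r^2},\quad m_0=\frac1{\kappa r^2},\quad k=\lceil k_0\rceil,\quad m=\lceil m_0\rceil.
\end{equation}
Here $k$ will be a window length and $m$ a delay. For real $d>0$, put
\[
\delta_d=(d/n)^\gamma,\qquad\theta_d=\min\{1,\sqrt{p/d}\}.
\]
Then $r$ and $k/n$ are bounded by negative powers of $n$, and
\begin{equation}\label{ids}
\delta_{k_0}=r,\qquad\delta_{m_0}=r\kappa^{-2\gamma},\qquad k_0m_0=r^{-4}.
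\end{equation}
Besides $\kappa=1$, the two values that matter are
\begin{equation}\label{kappa}
\kappa_*=\min\Big\{p^{\frac1{\max(1,4\gamma-1)}},\ n^{\max(\frac1{4\gamma+3},\frac12-\gamma)}\Big\},\qquad
\kappa_\circ=\min\Big\{p^{\frac1{4\gamma+1}},\ n^{\frac1{4\gamma+3}}\Big\}.
\end{equation}

\begin{lem}\label{lem:arith}
(i) If $\gamma\ge1/4$ and $\kappa\in\{\kappa_*,\kappa_\circ\}$, then $m_0\ge1$.
(ii) If $\kappa=\kappa_*$, the minimum of $\delta_d\theta_d$ over $d\in[\max(m_0,1),k_0]$ equals $r^2$.
(iii) If $\kappa=\kappa_\circ$, then $\delta_{m_0}\theta_{k_0}=r^2$.
\end{lem}
\begin{prf}
We have $r\kappa^{-2\gamma}\ge r^2$ if and only if $\kappa\le n^{1/(4\gamma+3)}$, and $n^{-\gamma}\ge r^2$ if and only if $\kappa\le n^{1/2-\gamma}$. In both statements the cases of equality correspond. In (i), this gives $\kappa r^2\le\kappa^{1-4\gamma}\le1$.

For (ii), write $\delta_d\theta_d=\min\{\delta_d,\delta_d\sqrt{p/d}\}$. The minimum of $\delta_d$ over the interval is $\max(r\kappa^{-2\gamma},n^{-\gamma})$. The minimum of $\delta_d\sqrt{p/d}$ is $r^2(p/\kappa)^{1/2}$, attained at $k_0$, if $\gamma\le1/2$. It is $r^2(p/\kappa^{4\gamma-1})^{1/2}$, attained at $m_0$, if $\gamma>1/2$. By \eqref{kappa}, both minima are at least $r^2$ and one of them equals $r^2$. Part (iii) follows in the same way from $\delta_{m_0}\theta_{k_0}=\min\{r\kappa^{-2\gamma},r^2(p/\kappa^{4\gamma+1})^{1/2}\}$.
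\end{prf}

\section{Asymptotic results}\label{sec:asy}

We first bound the bias that leverage can cause in a quadratic statistic. We then construct models showing that no other statistic can do better.

\subsection{A banded U-statistic}

Let $Y_j=\Pi(x_jx_j^{\T}-\I)$. For a set $J$ of $N$ consecutive indices and a maximal lag $L\ge1$, define
\begin{equation}\label{stat}
T(J,L)=\frac1{pNL}\sum_{j\in J}\sum_{\ell=1}^L\langle Y_{j-\ell},Y_j\rangle.
\end{equation}
The kernel $\langle Y_i,Y_j\rangle$ equals $(x_i^{\T}x_j)^2-|x_i|^2-|x_j|^2+p$ for the identity test, and $(x_i^{\T}x_j)^2-|x_i|^2|x_j|^2/p$ for the sphericity test. Unlike a spectral statistic of the realized volatility matrix, $T(J,L)$ depends on the time order of the returns.

\begin{thm}\label{thm:stat}
Let $w=N+L$, and suppose that all indices in \eqref{stat} lie in $\{1,\dots,n\}$ and within $2w$ of $nt$. Then
\begin{equation}\label{expansion}
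T(J,L)-\rho_t^2=O_p\Big((NL)^{-1/2}+(\rho_t+\delta_w)\big(\delta_w+(pN)^{-1/2}\big)+\beta\Big)
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(i)] over $\cA$, with $\beta=\delta_L\theta_L$;
\item[(ii)] over $\cE$, with $\beta=0$;
\item[(iii)] over $\cA$ and on the event $\{\rho_t=0\}$, with $\beta=\delta_N\theta_L$, if $J$ lies within $2N$ of $nt$.
\end{enumerate}
\end{thm}
\begin{prf}
Since $b^{\T}c^{-1}b\le K^3$, Girsanov's theorem gives a measure $\widetilde\PP$ under which $X-X_0$ is a martingale, and the density of each of $\PP,\widetilde\PP$ with respect to the other has second moment at most $e^{K^3}$. Hence $O_p$ has the same meaning under both. We use \eqref{holder} under $\PP$ and martingale arguments under $\widetilde\PP$.

Put $\bar c_j=n\int_{(j-1)/n}^{j/n}c_s\,ds$ and split $Y_j=\eta_j+S_j$, where $\eta_j=\Pi(x_jx_j^{\T}-\bar c_j)$ and $S_j=\Pi(\bar c_j-\I)$. Let $A$ be symmetric and $\cF_{(j-1)/n}$-measurable. With $x(s)=\sqrt n(X_s-X_{(j-1)/n})$, It\^o's formula gives $\langle A,x_jx_j^{\T}-\bar c_j\rangle=2\int_{(j-1)/n}^{j/n}x(s)^{\T}A\,dx(s)$. So the $\eta_j$ are martingale differences, and It\^o's isometry gives
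\begin{equation}\label{isometry}
\widetilde\E\big[\langle A,x_jx_j^{\T}-\bar c_j\rangle^2\mid\cF_{(j-1)/n}\big]\le2K^2\|A\|_F^2.
\end{equation}
The same bound holds for $\langle A,\eta_j\rangle$, because $\Pi$ is an orthogonal projection.

Let $\bar Y_j,\bar\eta_j,\bar S_j$ be the averages over the indices $j-L,\dots,j-1$. Summing \eqref{isometry} over an orthonormal basis gives the first of the bounds
\begin{equation}\label{noise}
\widetilde\E\|\bar\eta_j\|_F^2\le Cp^2/L,\qquad\widetilde\E\|\bar\eta_j\|_1^2\le Cp^2\theta_L^2.
\end{equation}
For the second, use $\|\cdot\|_1\le\sqrt p\,\|\cdot\|_F$ if $L\ge p$. If $L<p$, use $\|\eta_i\|_1\le2(|x_i|^2+\tr\bar c_i)$ and \eqref{isometry} with $A=\I$.

Now write $T(J,L)=T_1+T_2+T_3$, where
\[
T_1=\frac1{pN}\sum_{j\in J}\langle\bar Y_j,\eta_j\rangle,\quad
T_2=\frac1{pN}\sum_{j\in J}\langle\bar\eta_j,S_j\rangle,\quad
T_3=\frac1{pN}\sum_{j\in J}\langle\bar S_j,S_j\rangle.
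\]
Put $S_j^0=\Pi(c_{(j-L-1)/n}-\I)$. By \eqref{holder}, each of $S_j,\bar S_j,S_j^0$ is at mean square Frobenius distance at most $Cp\delta_w^2$ from $\Pi(c_t-\I)$. Therefore $T_3=\rho_t^2+O_p(\rho_t\delta_w+\delta_w^2)$. Let $\rho'$ be the value of $\rho$ at the start of the first return used. We also have $\rho'-\rho_t=O_p(\delta_w)$ and
\[
\frac1{pN}\sum_{j\in J}\big(\|S_j\|_F^2+\|\bar S_j\|_F^2+\|S_j^0\|_F^2\big)=O_p\big((\rho'+\delta_w)^2\big).
\]
Set $v=(\rho'+\delta_w)(pN)^{-1/2}$, which is known at the start of the window. The sum $T_1$ is a martingale with predictable quadratic variation at most $C(pN)^{-2}\sum_j\|\bar Y_j\|_F^2=O_p((NL)^{-1}+v^2)$. Lenglart's inequality gives $T_1=O_p((NL)^{-1/2}+v)$.

Leverage enters through $T_2$. If $S_j$ is replaced by $S_j^0$, this sum becomes
\[
\frac1{pNL}\sum_i\Big\langle\eta_i,\sum_{j\in J:\,1\le j-i\le L}S_j^0\Big\rangle.
\]
This is a martingale, because $j-L-1\le i-1$. By the Cauchy--Schwarz inequality, its predictable quadratic variation is at most $C(pN)^{-2}\sum_j\|S_j^0\|_F^2$, so it is $O_p(v)$. The replacement error is at most
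\[
\frac1{pN}\sum_{j\in J}\|\bar\eta_j\|_1\,\|\bar c_j-c_{(j-L-1)/n}\|=O_p(\theta_L\delta_L),
\]
by the Cauchy--Schwarz inequality in $j$, \eqref{noise} and \eqref{holder}. This proves (i). In case (ii), $S_j$ is $\cF_0$-measurable and the martingale argument applies without replacement. In case (iii), $S_j=\Pi(\bar c_j-c_t)$ on $\{\rho_t=0\}$, so $|T_2|\le(pN)^{-1}\sum_j\|\bar\eta_j\|_1\|\bar c_j-c_t\|=O_p(\theta_L\delta_N)$.
\end{prf}

\subsection{Hiding the spectrum with a delayed forecast}\label{sec:forecast}

From now on, $a=a_n\to0$ is any sequence with $a\ge1/\log n$, and $h=ar$. A sequence of models is called \emph{$h$-separated} if $h/\rho_t=O_p(1)$. Since $\rho_t-\rho_{j_0/n}=O_p(n^{-\gamma})=o_p(h)$, it is enough to check this at time $j_0/n$.

We first reduce the construction to discrete time. Call a sequence of symmetric random matrices $D_0,\dots,D_n$ \emph{$\alpha$-regular} if $\|D_j-\I\|\le\alpha$ for all $j$ and
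\[
\E\max_{1\le i\le d}\|D_{j+i}-D_j\|^2\le\alpha^2\delta_d^2,\qquad0\le j<j+d\le n.
\]

\begin{lem}\label{lem:embed}
Let $U$ be a random element. Suppose that $D_j$ is a function of $(U,x_1,\dots,x_{j-1})$, that $x_j$ has law $\cN(0,D_j)$ given these variables, and that $(D_j)$ is $1/9$-regular. Then there is a model in $\cA$ in which $(x_j,c_{j/n})_j$ has the law of $(x_j,D_j)_j$. It belongs to $\cE$ if the $D_j$ depend only on $U$. Moreover, $c_s=\I$ on $[(j-1)/n,j/n]$ whenever $D_{j-1}=D_j=\I$.
\end{lem}
\begin{prf}
Take $U$ to be $\cF_0$-measurable, $b=0$, $q=p$ and $\sigma=c^{1/2}$. On $[(j-1)/n,j/n]$, define recursively
\[
c_s=D_{j-1}+\xi(ns-j+1)(D_j-D_{j-1}),\qquad\xi(u)=4u-3u^2.
\]
This piece of the path is $\cF_{(j-1)/n}$-measurable. As $\xi(0)=0$, $\xi(1)=1$ and $\int_0^1\xi=1$, the path is continuous and $x_j$ is conditionally $\cN(0,D_j)$. Since $0\le\xi\le4/3$, we have $\|c_s-\I\|\le2/9$. Since $|\xi'|\le4$, the bound \eqref{holder} holds within each interval with $4/9$ in place of $K$. Splitting $[s,u]$ at its first and last grid points gives \eqref{holder} with constant $4/9+1/9+4/9=1$.
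\end{prf}

We need the following contraction theorem.

\begin{pro}[\citealp{C2000}; see also \citealp{FGP2020}]\label{pro:caf}
Let $\pi$ be a compactly supported probability measure on a Euclidean space, with a log-concave density with respect to $\cN(0,\tau^2\mathrm{Id})$. Then $\pi$ is the image of $\cN(0,\tau^2\mathrm{Id})$ under a $1$-Lipschitz map.
\end{pro}

For such $\pi$, any $1$-Lipschitz $f$, any smooth $g$ and any real $s$, it follows that
\begin{equation}\label{conc}
\E_\pi e^{s(f-\E_\pi f)}\le e^{s^2\tau^2/2},\qquad|\mathrm{Cov}_\pi(f,g)|\le\tau^2\,\E_\pi|\nabla g|.
\end{equation}
Indeed, composing with the map reduces both claims to the Gaussian case. There the first is Gaussian concentration. The second follows from the identity $\mathrm{Cov}(f(Z),g(Z))=\tau^2\int_0^1\E\langle\nabla f(uZ+\sqrt{1-u^2}Z'),\nabla g(Z)\rangle\,du$, where $Z'$ is an independent copy of $Z$.

Put $\tau=h/\sqrt p$. Let $\Theta$ have the law $\cN(0,\tau^2\mathrm{Id})$ on symmetric matrices, conditioned on $\|\Theta\|\le4h$. Before conditioning $\E\|\Theta\|\le2h$, so this event has probability at least $1/2$. Also before conditioning, $p\|\Pi\Theta\|_F^2/h^2$ is chi-square with at least $p^2/2$ degrees of freedom. Hence
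\begin{equation}\label{sep}
h\sqrt p\,/\,\|\Pi\Theta\|_F=O_p(1).
\end{equation}
Let $\phi_j=\max\{0,1-|j-j_0|/k\}$. By orthogonal invariance and $\E\Theta=0$, we have $\E(\I+\phi_j\Theta)^{-1}=\lambda_j\I$ with $\lambda_j=1+O(h^2)$. Define
\[
G_j=\lambda_j^{-1}(\I+\phi_j\Theta)^{-1}.
\]
Then $\E G_j=\I$, and $G_j=\I$ for $|j-j_0|\ge k$. The map $\Theta\mapsto G_j$ is $C$-Lipschitz in the Frobenius norm, and
\begin{equation}\label{Gprop}
\|G_j-\I+\phi_j\Theta\|\le Ch^2,\qquad\|G_{j+d}-G_j\|\le Ch\min(1,d/k)\le Ca\delta_d.
\end{equation}
By \eqref{sep} and Lemma \ref{lem:embed}, the choice $D_j=G_j$ gives an $h$-separated sequence of models in $\cE$. We denote its returns by $y_j$. Given $\Theta$, they are independent with laws $\cN(0,G_j)$.

Let $\cY_i$ be generated by the $y_l$ with $j_1<l\le i$, so that it is trivial for $i\le j_1$, and let $P^y$ be the law of $(y_l)_{l>j_1}$. We take $j_1=0$, except for one use of $j_1=j_0$ in Section \ref{sec:arrow}. The next three lemmas hold for both choices. The precision matrix $G_l^{-1}$ is affine in $\Theta$, so the likelihood is log-concave. Consequently, \eqref{conc} holds for the posterior law of $\Theta$ given any $\cY_i$.

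\begin{lem}\label{lem:post}
For all $i,j$ and $d\ge1$, the matrix $\Delta=\E[G_j\mid\cY_{i+d}]-\E[G_j\mid\cY_i]$ satisfies
\[
\E\|\Delta\|_F^2\le Ch^4d,\qquad\E\|\Delta\|^2\le Ch^4/\theta_d^2.
\]
\end{lem}
\begin{prf}
We work conditionally on $\cY_i$, with posterior $\pi$. Let $u\ge2$ have conjugate exponent $u'$. For a bounded function $g$ of the new observations, of which there are at most $d$, put $\bar g(\Theta)=\E[g\mid\Theta]$. The derivative of $\bar g$ in a direction $A'$ with $\|A'\|_F=1$ is
\[
-\tfrac12\,\E\Big[g\sum_l\lambda_l\phi_l\langle A',y_ly_l^{\T}-G_l\rangle\Bigm|\Theta\Big],
\]
where the sum runs over the new observations. This sum is a linear combination of independent centered $\chi_1^2$ variables, whose coefficients are bounded by $C$ and have squares summing to at most $Cd$. By Bernstein's inequality its $L^u$ norm is at most $C(\sqrt{du}+u)$. H\"older's and Jensen's inequalities now give $\E_\pi|\nabla\bar g|\le C(\sqrt{du}+u)\|g\|_{L^{u'}}$.

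For $\|A\|_F=1$ we have $\E[\langle A,\Delta\rangle g]=\mathrm{Cov}_\pi(\langle A,G_j\rangle,\bar g)$. By \eqref{conc} and duality,
\[
\|\langle A,\Delta\rangle\|_{L^u}\le C\tau^2(\sqrt{du}+u).
\]
Taking $u=2$ and summing over an orthonormal basis proves the first claim. For the second, $\|\Delta\|\le2\max_v|v^{\T}\Delta v|$, where $v$ runs over a $1/4$-net of the unit sphere with at most $9^p$ points. With $u=p$, the $L^p$ norm of $\|\Delta\|$ is therefore at most $C\tau^2(\sqrt{dp}+p)\le Ch^2/\theta_d$.
\end{prf}

Put $\widehat G_j=\E[G_j\mid\cY_{j-1}]$. For $\cY_{j-1}$-measurable symmetric matrices $H_j$ with $\|H_j-\I\|\le1/2$, let $Q_H$ be the law of $(y_j)_{j>j_1}$ under which $y_j$ is $\cN(0,H_j)$ given $\cY_{j-1}$. The next lemma shows that each predictive law is Gaussian up to an error that does not grow with $p$.

\begin{lem}\label{lem:kl}
$\KL(P^y\,\|\,Q_H)\le Ch^4k+C\sum_j\E\|\widehat G_j-H_j\|_F^2$.
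\end{lem}
\begin{prf}
Let $\mu_j$ be the law of $y_j$ given $\cY_{j-1}$. Its second moment matrix is $\widehat G_j$, so
\[
\KL\big(\mu_j\,\|\,\cN(0,H_j)\big)=\KL\big(\mu_j\,\|\,\cN(0,\widehat G_j)\big)+\KL\big(\cN(0,\widehat G_j)\,\|\,\cN(0,H_j)\big).
\]
The last term is at most $C\|\widehat G_j-H_j\|_F^2$. The first term on the right vanishes for $|j-j_0|\ge k$. By the chain rule, it suffices to bound it by $Ch^4$.

Let $R=\widehat G_j^{-1/2}G_j\widehat G_j^{-1/2}-\I$. Under the posterior given $\cY_{j-1}$, it is a centered $C$-Lipschitz function of $\Theta$, and $\|R\|\le Ch$. Let $R'$ be computed from an independent posterior draw $\Theta'$. Jensen's inequality and a Gaussian integral give
\[
\KL\big(\mu_j\,\|\,\cN(0,\widehat G_j)\big)\le\log\int\frac{d\mu_j}{d\cN(0,\widehat G_j)}\,d\mu_j=\log\E e^f,\qquad f=-\tfrac12\log\det(\I-RR').
\]
Since $\|R\|_F,\|R'\|_F\le Ch\sqrt p$, the function $f$ is $Ch\sqrt p$-Lipschitz in $(\Theta,\Theta')$. Applying \eqref{conc} to the product measure yields $\log\E e^f\le\E f+Ch^4$.

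It remains to bound $\E f=\sum_{l\ge1}(2l)^{-1}\E\tr(RR')^l$. By independence and the Cauchy--Schwarz inequality,
\begin{align*}
|\E\tr(RR')^l|&=\Big|\sum_{i_1,\dots,i_{2l}}\E[R_{i_1i_2}\cdots R_{i_{2l-1}i_{2l}}]\,\E[R_{i_2i_3}\cdots R_{i_{2l}i_1}]\Big|\\
&\le\sum_{i_1,\dots,i_{2l}}\big(\E[R_{i_1i_2}\cdots R_{i_{2l-1}i_{2l}}]\big)^2=\E\langle R,R'\rangle^l.
\end{align*}
Given $R'$, the variable $\langle R,R'\rangle$ is centered and $Ch\sqrt p$-Lipschitz in $\Theta$. So the last expression is zero for $l=1$, and by \eqref{conc} it is $O(h^{2l})$ for each fixed $l$. Finally, $|\tr(RR')^l|\le p(Ch^2)^l$. As $p\le n^K$ and $h$ is bounded by a negative power of $n$, there is a fixed $l_0$ such that the terms with $l\ge l_0$ sum to at most $Ch^4$. Hence $\E f\le Ch^4$.
\end{prf}

The forecast $\widehat G_j$ may react too quickly to satisfy \eqref{holder}. We therefore spread its reaction over $m$ steps:
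\[
F_j=\frac1m\sum_{\ell=1}^m\E[G_j\mid\cY_{j-\ell}].
\]

\begin{lem}\label{lem:F}
Suppose that
\begin{equation}\label{condA}
m_0\ge1\qquad\text{and}\qquad\delta_d\theta_d\ge r^2\ \text{ for all }d\in[m_0,k_0].
\end{equation}
Then $(F_j)$ is $Ca$-regular under $P^y$, and
\[
h^4k+\sum_j\E\|\widehat G_j-F_j\|_F^2\le Ca^4,\qquad\E\|F_j-\I\|_F^2\le Ch^4k,\qquad\E\|F_j-\I\|^2\le Ch^4/\theta_k^2.
\]
\end{lem}
\begin{prf}
Only indices with $|j-j_0|<k$ matter in the display. Lemma \ref{lem:post} gives $\E\|\widehat G_j-F_j\|_F^2\le Ch^4m$, and $h^4km\le4a^4$ by \eqref{ids}. The other two bounds follow from Lemma \ref{lem:post} with $d\le2k$, since $\E[G_j\mid\cY_i]=\I$ for $i\le j_0-k$.

For regularity, note that $\|F_j-\I\|\le Ch$. This settles $d>k_0$, where $h\le a\delta_d$. Otherwise, put $M_l=\E[G_j\mid\cY_l]$ and write, for $1\le i\le d$,
\[
F_{j+i}-F_j=\frac1m\sum_{\ell=1}^m\E[G_{j+i}-G_j\mid\cY_{j+i-\ell}]+\frac1m\sum_{\ell=1}^m(M_{j+i-\ell}-M_{j-\ell}).
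\]
The first average has norm at most $Ca\delta_d$ by \eqref{Gprop}. Consider the $L^2$ norm of the maximum over $i$ of the spectral norm of the second. If $m<d\le k_0$, Doob's inequality and Lemma \ref{lem:post} bound it by $Ch^2/\theta_d\le Ca^2\delta_d$. If $d\le m$, rewrite the average as $m^{-1}\sum_{l=0}^{i-1}(M_{j+l}-M_{j+l-m})$. This gives the bound $C(d/m)h^2/\theta_m\le Ca^2(d/m)\delta_m\le Ca^2\delta_d$, where we used $m\le2m_0$ and $\gamma\le1$.
\end{prf}

\begin{thm}\label{thm:hide}
Under \eqref{condA}, there is an $h$-separated sequence of models in $\cA$ whose $n$ returns are at Kullback--Leibler divergence at most $Ca^4$ from those of a standard Brownian motion. If $\kappa=1$, such a sequence exists in $\cE$.
\end{thm}
\begin{prf}
Define
\[
x_j=F_j^{-1/2}y_j,\qquad D_j=F_j^{-1/2}G_jF_j^{-1/2}.
\]
The map $(y_1,\dots,y_j)\mapsto(x_1,\dots,x_j)$ is a bijection for each $j$. Thus $D_j$ is a function of $(\Theta,x_1,\dots,x_{j-1})$, and $x_j$ is conditionally $\cN(0,D_j)$. The map $A\mapsto A^{-1/2}$ is Lipschitz in the spectral norm near $\I$, so $(D_j)$ is $Ca$-regular by \eqref{Gprop} and Lemma \ref{lem:F}. Lemma \ref{lem:embed} gives a model in $\cA$. The bijection sends $Q_F$ to the law of independent $\cN(0,\I)$ vectors, so the divergence in question equals $\KL(P^y\,\|\,Q_F)$. It is at most $Ca^4$ by Lemmas \ref{lem:kl} and \ref{lem:F}.

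For separation, $\|D_{j_0}-\I+\Theta\|_F\le C\|F_{j_0}-\I\|_F+Ch^2\sqrt p$. Since $r^2k\le2\kappa\le2p$, Lemma \ref{lem:F} gives $\E\|F_{j_0}-\I\|_F^2\le Ca^2h^2p$. Hence $\|D_{j_0}-\I+\Theta\|_F=o_p(h\sqrt p)$, and \eqref{sep} applies.

If $\kappa=1$, take $D_j=G_j$ instead. Lemmas \ref{lem:post} and \ref{lem:kl} with $H_j=\I$ bound the divergence by $Ch^4k^2\le Ca^4$.
\end{prf}

\subsection{Hiding the spectrum under rough volatility}

For $\gamma<1/4$ it can happen that $m_0<1$. The term $h^4k$ in Lemma \ref{lem:kl} is then no longer small, and we need an exact cancellation. The proof below uses a stationary sequence of non-spherical covariance matrices whose returns are exactly independent and spherically distributed.

\begin{thm}\label{thm:rough}
Suppose that $m_0<1$ and $\delta_d\theta_d\ge r^2$ for all $d\in[1,k_0]$. Then there are an $h$-separated sequence of models in $\cA$ and a sequence of models in $\cE$ with $c_t=\I$, such that the total variation distance between the laws of their returns tends to zero.
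\end{thm}
\begin{prf}
Here $p\ge\kappa>r^{-2}$, so $p$ grows at least like a power of $n$. Put $\nu=\lceil p/h^2\rceil$.

\emph{Step 1: the chain.} Take independent variables $W_1\sim\mathcal W(\nu,\I)$, $\zeta_j\sim\cN(0,\I)$ and $e_j$, where $e_j$ consists of the first $p$ coordinates of a uniform unit vector in $\mathbb R^{\nu+1}$. Define
\begin{gather*}
z_j=W_j^{-1/2}\zeta_j,\qquad V_j=(\I+z_jz_j^{\T})^{1/2}W_j(\I+z_jz_j^{\T})^{1/2},\\
g_j=V_j^{1/2}e_j,\qquad W_{j+1}=V_j-g_jg_j^{\T}.
\end{gather*}
If $W_j\sim\mathcal W(\nu,\I)$, the density of $(W_j,z_j)$ is proportional to
\[
(\det W)^{(\nu-p)/2}\exp\{-\tr(W(\I+zz^{\T}))/2\}.
\]
So $W_j$ is $\mathcal W(\nu+1,(\I+z_jz_j^{\T})^{-1})$ given $z_j$. It follows that $V_j\sim\mathcal W(\nu+1,\I)$ is independent of $z_j$, and that $z_j$ has density proportional to $(1+|z|^2)^{-(\nu+1)/2}$.

Next let $\Gamma$ be a $p\times(\nu+1)$ standard Gaussian matrix. Then $(\Gamma\Gamma^{\T})^{-1/2}\Gamma$ is independent of $\Gamma\Gamma^{\T}$, and its last column is distributed as $e_j$. Thus $(V_j,g_j)$ is distributed as $\Gamma\Gamma^{\T}$ together with the last column of $\Gamma$. Hence $g_j\sim\cN(0,\I)$ and $W_{j+1}\sim\mathcal W(\nu,\I)$ are independent. By induction, $z_1,g_1,\dots,z_j,g_j,W_{j+1}$ are independent for every $j$.

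Set $x_j=\sqrt\nu z_j$, $D_j=\nu W_j^{-1}$, $D_0=D_1$ and $U=(W_1,e_1,\dots,e_n)$. These variables have the conditional structure required in Lemma \ref{lem:embed}. The $x_j$ are independent, and each is distributed as $\Lambda_j^{1/2}$ times an independent $\cN(0,\I)$ vector, where $\Lambda_j\sim\nu/\chi^2_{\nu-p+1}$.

\emph{Step 2: smoothness.} Let $\Omega_n$ be the event that $\|W_j/\nu-\I\|\le5h$ and $|\zeta_j|^2\le4p$ for all $j\le n$. The singular values of a $p\times\nu$ standard Gaussian matrix lie within $2\sqrt p$ of $\sqrt\nu$ with probability at least $1-2e^{-p/2}$ \citep[Theorem II.13]{DS2001}. Hence $\PP(\Omega_n)\ge1-3ne^{-p/2}\to1$. On $\Omega_n$, we have $(\I+z_jz_j^{\T})^{1/2}=\I+(1/2+O(h^2))z_jz_j^{\T}$.

For a unit vector $v$, put $u_j=\sqrt\nu\,v^{\T}W_j^{-1/2}\zeta_j$ and $u_j'=v^{\T}W_j^{1/2}\zeta_j/\sqrt\nu$. Expanding $V_j$ gives, on $\Omega_n$,
\[
\big|v^{\T}(W_{j+1}-W_j)v-(u_ju_j'-1)+\big((v^{\T}g_j)^2-1\big)\big|\le Ch^2(u_j^2+u_j'^2).
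\]
Given $U,\zeta_1,\dots,\zeta_{j-1}$, the pair $(u_j,u_j')$ is centered Gaussian with covariance one. Its variances are at most two on $\{\|W_j/\nu-\I\|\le5h\}$. Multiplied by the indicator of this event, $u_ju_j'-1$ and the conditionally centered version of $u_j^2+u_j'^2$ are martingale differences with uniformly sub-exponential conditional tails. The variables $(v^{\T}g_j)^2-1$ are independent centered $\chi_1^2$ variables by Step 1. By Bernstein's inequality, a sum of $d$ consecutive terms of any of these three sequences is at most $C(\sqrt{dp}+p)$ in absolute value, with probability at least $1-2e^{-3p}$.

Take a union bound over a $1/4$-net with at most $9^p$ points and over all $j,d$. With probability tending to one,
\[
\|W_{j+d}-W_j\|\le C(\sqrt{dp}+p+h^2d)\qquad\text{for all }1\le j<j+d\le n.
\]
For $d\le k_0$ we have $h^2d\le p$, so on this event and $\Omega_n$ we get $\|D_{j+d}-D_j\|\le Ch^2/\theta_d\le Ca^2\delta_d$. For $d>k_0$ we get $\|D_{j+d}-D_j\|\le Ch\le Ca\delta_d$.

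Consider the first $j\ge1$ at which $\|D_j-\I\|>1/9$, or $\|D_j-D_i\|>\delta_{j-i}/9$ for some $i<j$. If there is one, replace $D_j,D_{j+1},\dots$ by $D_{j-1}$, or replace the whole sequence by $\I$ if $j=1$. The decision is made before $x_j$ is drawn, and it is needed with probability $o(1)$. The modified sequence is $1/9$-regular, so Lemma \ref{lem:embed} gives a model in $\cA$.

\emph{Step 3: separation.} The off-diagonal entries of $W_j/\sqrt\nu$ have variance one and bounded fourth moments, and entries with disjoint index pairs are independent. By Chebyshev's inequality, $p^{-1}\|\Pi(W_j/\nu-\I)\|_F^2\ge h^2(1-o_p(1))$. On $\Omega_n$, the matrices $D_j-\I$ and $\I-W_j/\nu$ differ by at most $Ch^2$ in spectral norm. Hence the models are $h$-separated.

\emph{Step 4: the null model.} Take independent $\cF_0$-measurable variables $\Lambda_j\sim\nu/\chi^2_{\nu-p+1}$. Since $1/\nu\le a^2r^2/p\le a^2r^4$ and $r^2\le\delta_1$,
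\[
\E(\Lambda_j-1)^2\le C(h^4+1/\nu)\le Ca^2\delta_1^2.
\]
Replace $\Lambda_j$ by one if $|\Lambda_j-1|>1/9$. The probability of any replacement is at most $2ne^{-\nu/C}\to0$. Let $\xi_t$ be the symmetric tent function with integral one supported on the longer of $[0,nt-j_0]$ and $[nt-j_0,1]$. Its height is at most $4$ and its slope at most $16$. On $[(j-1)/n,j/n]$, put
\[
c_s=\{1+\xi_t(ns-j+1)(\Lambda_j-1)\}\,\I,\qquad b_s=0.
\]
This model belongs to $\cE$, and $c=\I$ at time $t$ and at all grid points. The returns of both models are within $o(1)$ in total variation of the law found in Step 1.
\end{prf}

\section{Application}\label{sec:app}

We now apply these results to the identity and sphericity tests. Recall $r(\kappa)$ from \eqref{scales}, and $\kappa_*$ and $\kappa_\circ$ from \eqref{kappa}.

\subsection{Optimal identity and sphericity tests}

\begin{thm}\label{thm:rate}
Let $\gamma\in(0,1]$, $t\in[0,1]$ and $2\le p\le n^K$. The separation rate for $(\cE,\cE)$ is $r(1)=n^{-\gamma/(2\gamma+1)}$. The separation rate for $(\cA,\cA)$, and also for $(\cE,\cA)$, is $r(\kappa_*)$, that is,
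\[
r(\kappa_*)=
\begin{cases}
\min\big\{(p/n)^{\frac\gamma{2\gamma+1}},\ n^{-\frac\gamma2}\big\},&0<\gamma\le1/4,\\[4pt]
\min\big\{(p/n)^{\frac\gamma{2\gamma+1}},\ n^{-\frac{2\gamma}{4\gamma+3}}\big\},&1/4\le\gamma\le1/2,\\[4pt]
\min\big\{(p^{\frac1{4\gamma-1}}/n)^{\frac\gamma{2\gamma+1}},\ n^{-\frac{2\gamma}{4\gamma+3}}\big\},&1/2\le\gamma\le1.
\end{cases}
\]
\end{thm}
\begin{prf}
\emph{Upper bounds.} Let $\kappa=\kappa_*$, and let $d_*$ attain the minimum in Lemma \ref{lem:arith}(ii). Take $N=k$ and $L=\lceil d_*\rceil$, and use $N+L$ consecutive returns adjacent to $t$, on any side where they are available. By \eqref{ids}, we have $(NL)^{-1/2}\le r^2$, $\delta_w\le Cr$, $(pN)^{-1/2}\le r$ and $\delta_L\theta_L\le2r^2$. Theorem \ref{thm:stat}(i) gives
\begin{equation}\label{final}
T(J,L)=\rho_t^2+O_p(r^2+r\rho_t)
\end{equation}
over $\cA$. If $\varepsilon_n/r\to\infty$, the test that rejects when $T(J,L)>\varepsilon_n^2/2$ therefore has risk tending to zero. Over $\cE$, Theorem \ref{thm:stat}(ii) gives \eqref{final} with $\kappa=1$ and $N=L=k$.

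\emph{Lower bounds.} Let $\varepsilon_n/r\to0$ and choose $a=\max\{(\varepsilon_n/r)^{1/2},1/\log n\}$. Then $h/\varepsilon_n\to\infty$, so $\PP(\rho_t\ge\varepsilon_n)\to1$ along any $h$-separated sequence. For $\kappa=\kappa_*$, Lemma \ref{lem:arith}(ii) shows that Theorem \ref{thm:hide} applies if $m_0\ge1$, and Theorem \ref{thm:rough} applies if $m_0<1$. We obtain a null model $\PP_0\in\cE$ and an $h$-separated model $\PP_1\in\cA$ whose returns are $o(1)$ apart in total variation, using Pinsker's inequality in the first case. The risk of any test is then at least $\PP_0(\psi=1)+\PP_1(\psi=0)-o(1)\ge1-o(1)$. For $(\cE,\cE)$, use the last statement of Theorem \ref{thm:hide}.
\end{prf}

The theorem has the following consequences.
\begin{enumerate}
\item Leverage multiplies the rate by $\kappa_*^{\gamma/(2\gamma+1)}$. This factor is bounded for bounded $p$, and it diverges whenever $p\to\infty$.
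\item By \eqref{holder} and \eqref{noise}, the realized spot volatility matrix based on $L$ returns has normalized Frobenius error $O_p(\sqrt{p/L}+\delta_L)$. For $p\le n$ and the best $L$, this is $O_p(r(p))$. Thus, when $\kappa_*=p$, no test improves in rate on estimating the whole matrix and plugging it in. For $\gamma=1/2$ this is the range $p\le n^{1/5}$.
\item The cost stops growing beyond a critical dimension. For $\gamma=1/2$ and $p\ge n^{1/5}$, an optimal test uses a window of order $n^{3/5}$ and lags up to order $n^{1/5}$. It is consistent even when $p\gg n$.
\item The tests of \cite{LLLZ2025} are justified when $qp^{2\gamma+3/2}/n^{2\gamma}\to0$. The null forces $q\ge p$, and hence $p=o(n^{4\gamma/(4\gamma+5)})$. They use a number of returns of order $p$, so by Theorem 1 of \cite{CM2013} their rate is no better than $p^{-1/2}$, even for constant volatility. This exceeds $r(\kappa_*)$ by a power of $n$ throughout that range. For $\gamma=1/2$, it is larger than $n^{-1/7}$, while $r(\kappa_*)\le n^{-1/5}$.
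\end{enumerate}

\subsection{Forward and backward windows}\label{sec:arrow}

The rate in Theorem \ref{thm:rate} is the same on either side of $t$. The remaining problem $(\cA,\cE)$ behaves differently. It asks how much power against models without leverage is lost by keeping the size valid under every form of leverage. Call a test \emph{forward} if it uses only the $x_j$ with $j>j_0$, as the tests of \cite{LLLZ2025} do, and \emph{backward} if it uses only those with $j\le j_0$.

\begin{thm}\label{thm:arrow}
Let $\gamma\in[1/4,1]$, $t\in(0,1)$ and $2\le p\le n^K$. For $(\cA,\cE)$, the separation rate among forward tests is $r(\kappa_*)$. Among backward tests, and also among all tests, it is
\[
r(\kappa_\circ)=\min\big\{(p^{\frac1{4\gamma+1}}/n)^{\frac\gamma{2\gamma+1}},\ n^{-\frac{2\gamma}{4\gamma+3}}\big\}.
\]
\end{thm}
\begin{prf}
\emph{Upper bounds.} The test in Theorem \ref{thm:rate} can be taken to be forward. For backward tests, let $\kappa=\kappa_\circ$, $J=\{j_0-m+1,\dots,j_0\}$ and $L=k$, so that $N=m$. Then $(NL)^{-1/2}\le r^2$, $\delta_w\le Cr$ and $(pN)^{-1/2}\le r\sqrt{\kappa/p}\le r$. By Lemma \ref{lem:arith}, $\delta_N\theta_L\le2r^2$. Parts (ii) and (iii) of Theorem \ref{thm:stat} give \eqref{final} over $\cE$, and over $\cA$ on $\{\rho_t=0\}$. Rejecting when $T(J,L)>\varepsilon_n^2/2$ again has vanishing risk if $\varepsilon_n/r\to\infty$.

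\emph{Lower bounds.} Choose $a$ as in the proof of Theorem \ref{thm:rate}. The alternative is the model in $\cE$ with $D_j=G_j$ from Section \ref{sec:forecast}. We first find $\cY_{j-1}$-measurable matrices $H_j$ such that
\begin{equation}\label{need}
H_{j_0}=H_{j_0+1}=\I,\qquad(H_j)\text{ is $Ca$-regular under }P^y,\qquad\KL(P^y\,\|\,Q_H)\le Ca^4.
\end{equation}
For forward tests, take $\kappa=\kappa_*$, $j_1=j_0$ and $H_j=F_j$. Then $H_j=\I$ for $j\le j_0+1$, and \eqref{need} follows from Lemmas \ref{lem:arith}, \ref{lem:kl} and \ref{lem:F}.

For arbitrary tests, take $\kappa=\kappa_\circ$ and $j_1=0$. Condition \eqref{condA} holds because $\delta_d\theta_d\ge\delta_{m_0}\theta_{k_0}=r^2$ on $[m_0,k_0]$. We switch the forecast off near $t$ by setting
\[
H_j=\I+\omega_j(F_j-\I),\qquad\omega_j=\min\{1,\ |j-j_0|/m,\ |j-j_0-1|/m\}.
\]
At most $2m$ indices have $\omega_j<1$, so Lemma \ref{lem:F} gives $\sum_j\E\|H_j-F_j\|_F^2\le Cmh^4k\le Ca^4$. Lemmas \ref{lem:kl} and \ref{lem:F} then bound the divergence. For $1\le i\le d$,
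\[
\|H_{j+i}-H_j\|\le\|F_{j+i}-F_j\|+\min(1,d/m)\|F_j-\I\|.
\]
The last term has $L^2$ norm at most $C\min(1,d/m)h^2/\theta_k\le Ca^2\min(1,d/m)\delta_m\le Ca^2\delta_d$, by Lemma \ref{lem:arith}(iii). This proves \eqref{need}.

In both cases, regularity must still be transferred from $P^y$ to the law of the null model. Let $Z_j$ be the density of $Q_H$ with respect to $P^y$ on $\cY_j$. Let $\iota$ be the first $j$ with $Z_j>2$, with $\iota=\infty$ if there is none, and put $H_j'=H_{\min(j,\iota)}$. The laws $Q_{H'}$ and $Q_H$ agree up to time $\iota$. Since $Q_H(\iota\le n)\ge2P^y(\iota\le n)$,
\[
\TV(Q_{H'},Q_H)\le Q_H(\iota\le n)\le2\,\TV(Q_H,P^y)\to0.
\]
Fix $j$ and let $\Xi_i=\max_{j\le l\le i}\|H_l-H_j\|^2$ for $i\ge j$. Both $\Xi_i$ and $\{\iota\ge i\}$ are $\cY_{i-1}$-measurable, and $Z_{i-1}\le2$ on this event. Therefore
\[
\E_{Q_{H'}}\max_{1\le i\le d}\|H'_{j+i}-H'_j\|^2=\sum_{i=j+1}^{j+d}\E_{Q_H}\big[(\Xi_i-\Xi_{i-1})\mathbf 1_{\{\iota\ge i\}}\big]\le2\,\E_{P^y}\Xi_{j+d}\le Ca^2\delta_d^2.
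\]
Lemma \ref{lem:embed} with $D_j=H_j'$ gives a model in $\cA$ in which $c_t=\I$ with probability tending to one. Its returns with $j>j_1$ are within $o(1)$ of those of the alternative in total variation. We conclude as in Theorem \ref{thm:rate}.
\end{prf}

\begin{rmk}
Backward tests have a strictly better rate whenever $p\to\infty$ and $p=o(n^{(4\gamma+1)/(4\gamma+3)})$. Under the null, the volatility is free to imitate an alternative after time $t$. An imitation that starts before $t$ has to be abandoned by time $t$, and smoothness prevents this from happening abruptly. The backward statistic exploits this by comparing the last $m$ returns with the $k$ returns that precede each of them.
\end{rmk}

\section{Conclusion and future work}\label{sec:conc}

We have determined the separation rates of identity and sphericity tests for a high-dimensional spot volatility matrix, with and without leverage. Leverage leaves the rate unchanged in fixed dimension. In growing dimension it costs a power of $p$, up to a ceiling that does not depend on $p$. When only the size has to be robust to leverage, past returns can be polynomially more informative than future ones.

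Several questions remain. Our tests use the value of $\gamma$, and we have not studied sharp constants or limiting null distributions. Theorem \ref{thm:arrow} does not cover $\gamma<1/4$. Jumps, microstructure noise and drifts that are bounded only entrywise are also outside our setting, and each of them may change the rates.

\end{document}
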